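# How close to the data can a neural network provably know that it doesn't know?

Claude

*Autonomous unpublished manuscript*

## Abstract

Meinke & Hein (2020) calibrate a classifier with two Gaussian mixtures and prove that its confidence is almost uniform beyond an explicit distance from the training data. With $K$ in-distribution components and densely sampled data on an $m$-dimensional manifold, that distance is at least of order $K^{-1/m}$. We construct models satisfying the same hypotheses for which the distance is $O(K^{-2/m})$ and which provably keep their confidence on the whole manifold. No model satisfying these hypotheses has a better worst-case rate. Without any condition on the covariances, Gaussian mixtures of the same total size gain at most a logarithmic factor. For models that are already trained we give an explicit radius which improves the earlier bound and is asymptotically exact in high dimension. At the CIFAR model size of Meinke & Hein it is within 5% of the smallest valid radius.

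## 1 Introduction

A classifier used in a safety-critical system should report low confidence on inputs that are unlike its training data. ReLU networks do the opposite: their confidence typically tends to one as an input is scaled up (Hein et al., 2019). Meinke & Hein (2020) repair this with Certified Certain Uncertainty (CCU), which mixes the network's prediction with the uniform distribution according to the ratio of two Gaussian mixture densities. Their main theorem gives a distance from the training set beyond which the confidence is almost uniform.

Later work has treated other architectures. A Gaussian posterior over the weights limits asymptotic overconfidence (Kristiadi et al., 2020). Infinitely many ReLU features (Kristiadi et al., 2021), a sign-constrained discriminator (Meinke et al., 2022) or an additional quadratic logit (Rashid et al., 2024) remove it, but these three results are limits along rays and provide no distance. Bitterwolf et al. (2020) and Meinke et al. (2022) also certify neighborhoods of given out-distribution points. To our knowledge, the CCU theorem is still the best finite-distance guarantee that holds for every input and every underlying classifier.

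That theorem does not say how small the distance can be made, or whether the model remains confident on the data. It also does not say how far the bound is from the truth for a given model. We address these questions with three results.

1. CCU models can keep their confidence on the data and be almost uniform outside a thin neighborhood of $K$ flat discs (Theorem 3.1). On manifolds this improves the distance from $K^{-1/m}$ to $K^{-2/m}$ (Corollary 3.1).
2. The exponent $2/m$ is optimal (Theorem 3.2).
3. For a given model, an explicit formula improves the CCU bound. For models trained as in Meinke & Hein (2020) it is exact up to a factor that tends to one in high dimension (Theorem 3.3).

Several ideas come from elsewhere. Second-order approximation by flat pieces is standard in manifold estimation (Canas et al., 2012; Genovese et al., 2012; Aamari & Levrard, 2018). Our out-distribution centroids play a role similar to the poles in surface reconstruction (Amenta et al., 2001), and we compare sums of exponentials with their largest term as in Calafiore et al. (2020). The counting argument for Theorem 3.2(b) is in the style of Goldberg & Jerrum (1995). Theorem 3.3 builds on the hidden convexity of intersections of balls (Beck, 2007) and on the use of convex relaxations and random directions for maximin dispersion (Haines et al., 2013; Wang & Xia, 2016).

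## 2 A model for classifiers with certified low confidence and its optimal radius

### 2.1 The probabilistic model

Let $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ be the training inputs, and let $\hat p(y|x,i)$ be any classifier with $M\ge2$ classes. CCU measures distances by $\|C^{-1/2}(x-x')\|_2$ for a positive definite matrix $C$. We work in coordinates in which this is the Euclidean distance $|x-x'|$. The in- and out-distribution are modeled by

$$\hat p(x|i)=\sum_{k=1}^{K_i}\alpha_k e^{-\frac12(x-\mu_k)^T\Sigma_k^{-1}(x-\mu_k)},\qquad \hat p(x|o)=\sum_{l=1}^{K_o}\beta_l e^{-\frac12(x-\nu_l)^T\Theta_l^{-1}(x-\nu_l)},$$

with $\alpha_k,\beta_l>0$. For a prior ratio $\lambda>0$ the prediction is

$$\hat p(y|x)=\frac{\xi(x)\,\hat p(y|x,i)+1/M}{\xi(x)+1},\qquad \xi(x)=\frac{\hat p(x|i)}{\lambda\,\hat p(x|o)}=\sum_{k=1}^{K_i}\xi_k(x),\tag{1}$$

where $\xi_k$ is the contribution of the $k$-th in-component. The predicted class is that of the underlying classifier.

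We call a model **spherical** if $\Sigma_k=\sigma_k^2I$ and $\Theta_l=\theta_l^2I$. The CCU theorem covers spherical models with arbitrary positive weights and $\min_l\theta_l>\max_k\sigma_k$. The models trained by Meinke & Hein also satisfy

$$\alpha_k=\frac{(2\pi\sigma_k^2)^{-d/2}}{K_i},\qquad \beta_l=\frac{(2\pi\theta_l^2)^{-d/2}}{K_o},\qquad \min_l\theta_l\ge2\max_k\sigma_k .$$

We call such models **standard**.

### 2.2 The optimal radius

Fix $0<\epsilon<M-1$ and put $\tau=\epsilon/(M-1-\epsilon)$. By (1), the inequality

$$\max_y\hat p(y|z)\le\frac{1+\epsilon}{M}\tag{2}$$

holds for all underlying classifiers if and only if $\xi(z)\le\tau$. The best radius that a classifier-independent theorem can certify is therefore

$$R^*=\sup\{\operatorname{dist}(z,X):\xi(z)>\tau\}.$$

A small radius is only useful if $\xi$ is large on the data. Where $\xi\ge\Gamma$, the calibration changes each class probability by at most $1/(1+\Gamma)$.

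The CCU theorem gives (2) when

$$\operatorname{dist}(z,X)\ge|x_{i}-\mu_{k}|+|\mu_{k}-\nu_{l}|\Big(\frac2\Delta+\frac1{\sqrt\Delta}\Big)+\frac{\theta_{l}}{\sqrt\Delta}\sqrt{2\log_+\frac{(M-1)\sum_j\alpha_j}{\epsilon\lambda\beta_{l}}}.\tag{3}$$

Here $x_i$ is the training point nearest to $z$, the index $k$ minimizes $|z-\mu_k|/\sigma_k$, $l$ is one selected out-component, and $\Delta=\theta_l^2/\sigma_k^2-1$. We have restored a factor 2 under the last root; see Section 4.

The first term in (3) already limits the bound. Some training point is at distance at least $h_{K_i}(X)$ from all centroids, where $h_K(X)$ is the smallest radius with which $K$ balls cover $X$.

## 3 Optimal guarantees for close to uniform predictions away from the training data

We first construct models with a small radius, then show that their rate is optimal, and finally certify given models.

Comparing one in-component with one wider out-component confines its region of confidence to a ball, and (3) estimates this ball. Several out-components confine the region to an intersection of balls. Two balls of radius $\rho$ that meet in a lens of width $h$ overlap by only about $h^2/\rho$. Spherical Gaussians can thus produce flat regions of confidence, provided that no out-component suppresses another part of the data.

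In the next theorem, $S$ can be the training set or the whole support of the in-distribution.

**Theorem 3.1.** *Let $S\subset\mathbb R^d$ be compact. Choose any points $p_1,\dots,p_K$ and linear subspaces $T_1,\dots,T_K$, and let $N_k$ be the orthogonal projection onto $T_k^\perp$. Let $h,r>0$ be such that for all $x\in S$*

$$\min_k|x-p_k|\le h,\qquad |N_k(x-p_k)|\le r\Big(1+\frac{|x-p_k|^2}{h^2}\Big)\quad(k=1,\dots,K).\tag{4}$$

*Let $n_S$ be the size of an $(r/\sqrt d)$-net contained in $S$, and put*

$$D=\bigcup_k\{p_k+u:u\in T_k,\ |u|\le2h\},\qquad a=\min\Big\{\sqrt d,\ 1+2\sqrt{\log(2dKn_S)}\Big\}.$$

*For every $\epsilon\in(0,M-1)$, $\Gamma\ge1$ and $\lambda>0$ the following hold.*

*(a) There is a spherical model with $K_i=K$, $K_o=2dK$ and $\theta_l=2\sigma_k$ for all $k,l$, such that $\xi\ge\Gamma$ on $S$ and (2) holds whenever $\operatorname{dist}(z,D)\ge7ar$.*

*(b) With non-spherical in-components, the same holds with $K_o=1$, normalized densities, uniform mixture weights and $4r$ in place of $7ar$.*

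Appendix A contains the proof and explicit formulas for the models. The distance does not depend on $\epsilon$ or $\Gamma$.

Condition (4) does not restrict the data, since suitable $h$ and $r$ exist for any choice of points and subspaces. For example, $S=X$, $T_k=\mathbb R^d$ and centers chosen from $X$ give $R^*=O(h_K(X))$ whenever $h_K(X)>0$. The gain appears when the data are locally flat. Recall that a set has reach at least $\rho$ if every point at distance less than $\rho$ from it has a unique nearest point in it. We write $v_m$ for the volume of the unit ball of $\mathbb R^m$.

**Corollary 3.1.** *Let $\mathcal M\subset\mathbb R^d$ be a smooth compact submanifold without boundary, of dimension $1\le m<d$ and reach at least $\rho$. Let $X\subset\mathcal M$, $\varphi=\max_{x\in\mathcal M}\operatorname{dist}(x,X)$ and $4\varphi\le h\le\rho/2$. From $X$, $m$ and $h$ one can determine*

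$$K\le\frac{\operatorname{vol}(\mathcal M)}{v_m(h/5)^m}$$

*points and subspaces which satisfy (4) for $S=\mathcal M$ and $r=5h^2/\rho$. The model of Theorem 3.1(a) then has $\xi\ge\Gamma$ on all of $\mathcal M$ and satisfies (2) whenever*

$$\operatorname{dist}(z,\mathcal M)\ge(35a+18)\,\frac{h^2}{\rho}.$$

*In particular $R^*\le\varphi+(35a+18)h^2/\rho$. For the model of Theorem 3.1(b), the factor $35a+18$ is replaced by $38$.*

See Appendix B for the proof. For a fixed manifold and a budget of $K$ in-components we obtain

$$R^*=O\big(\varphi+K^{-2/m}\big).$$

The term $\varphi$ is unavoidable for a model with $\xi>\tau$ on $\mathcal M$.

In comparison, (3) certifies no radius below $\min\{\rho,h_K(X)\}$, for any parameter values. To see this, start at the training point farthest from the centroids and move along a normal of $\mathcal M$. Up to distance $\rho$ this point remains the nearest training point, so the first term of (3) is at least $h_K(X)$. A volume comparison gives $h_K(X)\ge c_{\mathcal M}K^{-1/m}-\varphi$. On densely sampled data, Corollary 3.1 therefore doubles the exponent. No further improvement of the exponent is possible.

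**Theorem 3.2.** *Let $1\le m<d$ and $K\ge2$, and let $\mathbb S$ be the unit sphere of $\mathbb R^{m+1}\subset\mathbb R^d$.*

*(a) Consider any model with $K_i\le K$ and $\Sigma_k\preceq\Theta_l$ for all $k,l$, with arbitrary weights and arbitrary $K_o$. If $\xi>8\tau$ on at least half of $\mathbb S$ by surface measure, then $\xi(z)>\tau$ for some $z$ with*

$$\operatorname{dist}(z,\mathbb S)=\frac{(2K)^{-2/m}}{8m}.$$

*(b) There is a smooth compact $m$-dimensional manifold $\mathcal M$ without boundary, with reach at least $1/2$ and volume at most $2\operatorname{vol}(\mathbb S)$, with the following property. Every model with arbitrary covariances, $K_i+K_o\le K$ and $\xi>8\tau$ on $\mathcal M$ has $\xi(z)>\tau$ for some $z$ with*

$$\operatorname{dist}(z,\mathcal M)\ge c_m(K\log K)^{-2/m},$$

*where $c_m>0$ depends only on $m$.*

The proof is in Appendix C. Both parts bound $R^*$ from below for every training set on the manifold. Part (a) includes all models covered by (3), and its confidence requirement is mild. For $M=10$ and $\epsilon=0.1$, any confidence of at least 18% implies $\xi>8\tau$.

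We now turn to a spherical model whose parameters are given. Where (3) selects one out-component and one training point, we average over both. Fix $k$ and a level $t>0$. For a probability vector $w$ on the out-components define, with $0\log0=0$,

$$A_w=\frac1{\sigma_k^2}-\sum_l\frac{w_l}{\theta_l^2},\qquad g_w=\sum_lw_l\frac{\mu_k-\nu_l}{\theta_l^2},\qquad H_w=\sum_lw_l\Big(\frac{|\mu_k-\nu_l|^2}{\theta_l^2}+2\log\frac{\alpha_kw_l}{\lambda t\beta_l}\Big).$$

If $A_w>0$, put $c_w=\mu_k+g_w/A_w$ and $b_w=\sqrt{\max\{0,\,H_w/A_w+|g_w|^2/A_w^2\}}$. For a probability vector $\pi$ on $X$, put $\bar x_\pi=\sum_i\pi_ix_i$ and $V_\pi=\sum_i\pi_i|x_i-\bar x_\pi|^2$. Define

$$R_k(t)=\inf_{\pi,\ w:A_w>0}\sqrt{\big(|c_w-\bar x_\pi|+b_w\big)^2+V_\pi},\qquad \hat R=\max_kR_k(\tau/K_i).\tag{5}$$

**Theorem 3.3.** *Consider a spherical model with $\max_l\theta_l>\max_k\sigma_k$.*

*(a) Let $\omega$ be a positive probability vector on the in-components, let $z\in\mathbb R^d$, and let $k$ maximize $\xi_k(z)/\omega_k$. If $\operatorname{dist}(z,X)\ge R_k(\omega_k\tau)$, then (2) holds. In particular $R^*\le\hat R$. For $\omega_k\propto\alpha_k$, every input certified by (3) satisfies this condition.*

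*(b) If the model is standard, $\lambda\tau\le1$ and $K_i<2^d$, then $\kappa\hat R\le R^*\le\hat R$, where*

$$\kappa=\sqrt{1-\frac{\log_2K_i}{d}}\ \max\Big\{\sqrt{1-\delta_1},\ \sqrt{1-\delta_2}-\frac{\delta_2}{\sqrt3},\ 0\Big\},$$

$$\delta_1=\sqrt{\frac{2\log n}{d-K_o-1}},\qquad\delta_2=\sqrt{\frac{2\log(n+K_o)}{d-1}}.$$

*An entry involving $\delta_j$ is used only if its denominator is positive and $\delta_j<1$. If moreover $\xi>\tau$ on $X$, then $R^*\ge\kappa\,h_{K_i}(X)$.*

We prove this in Appendix D. Only one out-component has to be wider than the in-components. Every admissible pair $(w,\pi)$ gives a certificate, and the best pair is obtained from a convex program.

Since $\kappa\to1$ when $\log(n+K_i+K_o)=o(d)$, formula (5) determines the optimal radius of standard models in high dimension. The last statement shows that in this regime no analysis can bring a standard model substantially below the covering radius. The improvement in Theorem 3.1 needs the free weights of part (a) or the covariances of part (b).

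## 4 Comparison with the earlier guarantee

All statements in this section are calculations. We have not run experiments.

**Sharpness on the benchmarks:** Meinke & Hein use standard models with $K_i=K_o=100$ and $\lambda=1$. For $\epsilon=0.1$, Theorem 3.3(b) gives the following bounds, whatever centroids and variances the training produces.

| Training set | $d$ | $n$ | $\hat R/R^*$ at most |
|---|---|---|---|
| MNIST, FashionMNIST | 784 | 60000 | 1.11 |
| SVHN | 3072 | 73257 | 1.05 |
| CIFAR10, CIFAR100 | 3072 | 50000 | 1.05 |

**Looseness of (3):** No such bound holds for (3). Take a standard model with $K_i=2$, $K_o=1$, $X=\{0\}$, all centroids at the origin, $\theta_1=2$ and $\sigma_1=1$, and let $\sigma_2\to0$. For $z\ne0$ the index in (3) is $k=1$, and the right-hand side diverges because $\alpha_2\to\infty$. The radius $\hat R$ stays bounded.

**The factor 2:** The printed statement of Meinke & Hein lacks the factor 2 under the root in (3). It is lost in the last substitution of their proof, and it is needed. Take one component in each mixture, $X=\{0\}$, $\mu=\nu=0$, $\alpha=\beta=\lambda=\sigma=1$, $\theta=\sqrt2$, $M=2$ and $\epsilon=0.01$. At the printed radius $\sqrt{2\log100}$ we have $\xi=0.1$. The confidence can then approach $6/11$, which exceeds $0.505$. Their asymptotic conclusion is unaffected.

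## 5 Conclusion

On an $m$-dimensional manifold, a CCU model with $K$ in-components can keep its confidence on the data and lose it within distance $O(K^{-2/m})$, and this rate is optimal. For standard models in high dimension we have determined the best radius up to a factor $1+o(1)$.

The models of Theorem 3.1 are constructed from the data and are not maximum likelihood estimates. We have not optimized their constants, and we do not know whether part (a) needs the factor $a$ or as many as $2dK$ out-components. Our proofs also use the Euclidean structure of the CCU metric, whereas (3) is valid in any metric.

## A Appendix - Proof of Theorem 3.1

We record two standard facts, which are also used later.

**Fact 1.** If $\Sigma_k\preceq\Theta_l$ for all $l$, then $\xi_k$ is log-concave. Indeed, $1/\xi_k$ is a sum of exponentials of convex quadratics, and a sum of log-convex functions is log-convex.

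**Fact 2.** Let $v$ be uniform on the unit sphere of a $j$-dimensional subspace, and let $|u|\le1$. The odd moments of $\langle v,u\rangle$ vanish, and its moment of order $2q$ is at most $(2q-1)!!/j^q$. Hence $\mathbb E e^{s\langle v,u\rangle}\le e^{s^2/(2j)}$. By Markov's and Jensen's inequalities, for $s\ge0$ and $|u_1|,\dots,|u_N|\le1$,

$$\mathbb P\big(\sqrt j\,\langle v,u\rangle>s\big)\le e^{-s^2/2},\qquad \mathbb E\max_{i\le N}\langle v,u_i\rangle\le\sqrt{2\log N/j}.$$

**Proof of (a).** Write $u_k=x-p_k$. For an orthonormal basis $e_1,\dots,e_d$ let $E=\{\pm\sqrt d\,e_j:1\le j\le d\}$. Then

$$\max_{e\in E}\langle e,v\rangle\ge|v|\qquad\text{for all }v\in\mathbb R^d.\tag{6}$$

We choose the basis so that

$$\langle e,N_ku_k\rangle\le ar\big(1+|u_k|^2/h^2\big)\qquad\text{for all }x\in S,\ e\in E\text{ and }k.\tag{7}$$

If $a=\sqrt d$, every basis works by (4). Otherwise consider

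$$f_k(x)=\frac{N_ku_k}{r(1+|u_k|^2/h^2)},$$

which has norm at most one on $S$. The derivative of $u\mapsto u/(1+|u|^2/h^2)$ is symmetric with eigenvalues $1/(1+s)$ and $(1-s)/(1+s)^2$, where $s=|u|^2/h^2$. Thus $f_k$ is $(1/r)$-Lipschitz.

Draw the basis uniformly at random and put $N=2dKn_S$. By Fact 2 and a union bound, with probability at least $1-1/N$ we have $\langle e,f_k(x)\rangle\le2\sqrt{\log N}$ for all $e$, all $k$ and all $x$ in the net. Passing from the net to $S$ adds at most $\sqrt d\cdot r^{-1}\cdot r/\sqrt d=1$. This proves (7).

Let $L=\log\max\{2dK\Gamma,\ K/\tau\}$ and define

$$\hat p(x|i)=\sum_k\exp\Big(L\Big[6-\frac{4|u_k|^2}{h^2}\Big]\Big),\qquad \lambda\hat p(x|o)=\sum_k\sum_{e\in E}\exp\Big(L\Big[\frac{\langle e,N_ku_k\rangle}{ar}-\frac{|u_k|^2}{h^2}\Big]\Big).$$

Completing the square shows that this is a spherical model. The in-components have centroids $p_k$ and variance $h^2/(8L)$. The out-components have centroids $p_k+h^2N_ke/(2ar)$ and variance $h^2/(2L)$.

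Let $x\in S$. The nearest center contributes at least $e^{2L}$ to $\hat p(x|i)$. By (7), each of the $2dK$ terms of $\lambda\hat p(x|o)$ is at most $e^L$. Hence $\xi(x)\ge e^L/(2dK)\ge\Gamma$.

Now let $x\in\mathbb R^d$ be arbitrary, with nearest center $p_k$. We bound the numerator of $\xi$ by $K$ times its largest term. In the denominator we keep only the largest term with index $k$ and apply (6). This gives

$$\xi(x)\le K\exp\Big(L\Big[6-\frac{3|u_k|^2}{h^2}-\frac{|N_ku_k|}{ar}\Big]\Big).$$

Since $Ke^{-L}\le\tau$, the inequality $\xi(x)>\tau$ implies $3|u_k|^2/h^2+|N_ku_k|/(ar)<7$. Then $|u_k|<2h$, so $x-N_ku_k\in D$. Therefore $\operatorname{dist}(x,D)\le|N_ku_k|<7ar$. ∎

**Proof of (b).** Let $B_k=I/(4h^2)+N_k/(16r^2)$ and $q_k(x)=u_k^TB_ku_k$. For $\theta>1$, let $\hat p(\cdot|o)$ be the density of $\mathcal N(0,\theta^2I)$, and let $\hat p(\cdot|i)$ be the uniform mixture of the densities of $\mathcal N\big(p_k,(3d\log\theta)^{-1}B_k^{-1}\big)$. Then

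$$\xi_k(x)=\frac{(3d\log\theta)^{d/2}\sqrt{\det B_k}}{\lambda K}\;\theta^{\,d(1-\frac32q_k(x))}\;e^{|x|^2/(2\theta^2)}.$$

As $\theta\to\infty$, this tends uniformly to infinity on $\{q_k\le1/2\}$ and uniformly to zero on the compact set $\{q_k=1\}$. By (4), each $x\in S$ has $q_k(x)\le1/2$ for its nearest center. Thus $\xi\ge\Gamma$ on $S$ for large $\theta$.

For large $\theta$, the set $\{\xi_k>\tau/K\}$ is convex by Fact 1, contains $p_k$ and misses $\{q_k=1\}$. It is therefore contained in $\{q_k<1\}$. If $\xi(x)>\tau$, then $\xi_k(x)>\tau/K$ for some $k$. For this $k$ we get $|u_k|<2h$ and $|N_ku_k|<4r$, so $\operatorname{dist}(x,D)<4r$. ∎

## B Appendix - Proof of Corollary 3.1

Let $p\in\mathcal M$, and let $P$ be the orthogonal projection onto the tangent space at $p$. We use three known consequences of the reach bound.

- **(R1)** For $x\in\mathcal M$, $|(I-P)(x-p)|\le|x-p|^2/(2\rho)$ (Federer, 1959, Theorem 4.18).
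- **(R2)** The second fundamental form has norm at most $1/\rho$ (Niyogi et al., 2008, Proposition 6.1). Following a geodesic gives $\operatorname{dist}(p+u,\mathcal M)\le|u|^2/(2\rho)$ for every tangent vector $u$.
- **(R3)** For $s\le\rho/8$, $\operatorname{vol}(\mathcal M\cap B(p,s))\ge(1-s^2/(4\rho^2))^{m/2}v_ms^m$ (Niyogi et al., 2008, Lemma 5.3).

Let $p_1,\dots,p_K$ be a maximal $(h/2)$-separated subset of $X$. Every point of $\mathcal M$ is within $h/2+\varphi\le h$ of a center. The open balls $B(p_k,h/4)$ are disjoint, so (R3) gives the bound on $K$.

Let $T_k$ be an $m$-dimensional subspace that minimizes

$$\max\{\operatorname{dist}(x-p_k,T_k):x\in X,\ |x-p_k|\le2h\}.$$

By (R1), the minimum is at most $2h^2/\rho$.

Put $p=p_k$ and $\gamma=\|N_kP\|$, and choose a unit tangent vector $u$ with $|N_ku|=\gamma$. By (R2) there is $x\in X$ with $|x-p-hu|\le h^2/(2\rho)+\varphi\le h/2$. In particular $|x-p|\le2h$. Applying $N_k$ to the identity

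$$hu=(x-p)-(I-P)(x-p)-P(x-p-hu)$$

gives $h\gamma\le2h^2/\rho+2h^2/\rho+\gamma h/2$. Hence $\gamma\le8h/\rho$. For every $x\in\mathcal M$ it follows that

$$|N_k(x-p)|\le\frac{8h|x-p|}\rho+\frac{|x-p|^2}{2\rho}\le\frac{5(h^2+|x-p|^2)}\rho .$$

This is (4) with $r=5h^2/\rho$.

Since $T_k$ and the tangent space have equal dimension, $\|(I-P)(I-N_k)\|=\gamma$ as well. For $u\in T_k$ with $|u|\le2h$, (R2) gives

$$\operatorname{dist}(p+u,\mathcal M)\le2h\gamma+\operatorname{dist}(p+Pu,\mathcal M)\le18h^2/\rho.$$

Thus $D$ lies within distance $18h^2/\rho$ of $\mathcal M$. The claims follow from Theorem 3.1 and $\operatorname{dist}(z,X)\le\operatorname{dist}(z,\mathcal M)+\varphi$. ∎

## C Appendix - Proof of Theorem 3.2

We restrict all functions to $\mathbb R^{m+1}$. A cap of $\mathbb S$ with Euclidean radius $t\le1$ has normalized measure at most $t^m/2$. Indeed, the sine of its angular radius is at most $t$, and

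$$\int_0^t\frac{s^{m-1}}{\sqrt{1-s^2}}\,ds\le t^m\int_0^1\frac{s^{m-1}}{\sqrt{1-s^2}}\,ds.$$

**Proof of (a).** Put $t=(2K)^{-1/m}$, $r=t^2/(8m)$ and $\mathbb S'=(1-r)\mathbb S$. Suppose for a contradiction that $\xi\le\tau$ on $\mathbb S'$. We show that, outside one small cap, the integral of each $\xi_k$ over $\mathbb S$ is controlled by its integral over $\mathbb S'$.

Let $p_k$ maximize $\xi_k$ on $\mathbb S$, and let $U_k=\{u\in\mathbb S:|u-p_k|>t\}$. For $u\in U_k$, the chord from $p_k$ to $u$ has half-length $\ell>t/2$. As $\ell^2>2mr\ge2r$, the sphere $\mathbb S'$ cuts out of it a chord of half-length

$$\ell'=\sqrt{\ell^2-2r+r^2}\ge\ell\,(1-2r/\ell^2).$$

Let $\Psi_k(u)\in\mathbb S'$ be the intersection point nearer to $u$. Its distance from $p_k$ is $\ell+\ell'$. The map $\Psi_k$ is smooth, and it is injective because different $u$ lie on different rays from $p_k$. By Fact 1,

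$$\xi_k(\Psi_k(u))\ge\min\{\xi_k(u),\xi_k(p_k)\}=\xi_k(u).$$

A hypersurface element that is seen from $p_k$ at distance $s$ under the solid angle $d\Omega$ has area $s^m\,d\Omega/\cos\psi$, where $\psi$ is the angle between the ray and the normal. On $\mathbb S$ we have $\cos\psi=\ell$. On $\mathbb S'$ we have

$$\cos\psi=\sqrt{1-\frac{1-\ell^2}{(1-r)^2}}\le\ell.$$

The Jacobian of $\Psi_k$ is therefore at least

$$\Big(\frac{\ell+\ell'}{2\ell}\Big)^m\ge\Big(1-\frac r{\ell^2}\Big)^m\ge1-\frac{mr}{\ell^2}\ge\frac12 .$$

Hence $\int_{U_k}\xi_k\le2\int_{\mathbb S'}\xi_k$. Summing over $k$, with $U=\bigcap_kU_k$, we get

$$\int_U\xi\le2\int_{\mathbb S'}\xi\le2\tau\operatorname{vol}(\mathbb S).$$

The removed caps have total normalized measure at most $Kt^m/2=1/4$. So $\xi>8\tau$ on a subset of $U$ of normalized measure at least $1/4$. This gives $\int_U\xi>2\tau\operatorname{vol}(\mathbb S)$, a contradiction. ∎

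**Proof of (b).** Let $J=\lceil C_mK\log K\rceil$, with $C_m$ chosen below, and let $t=J^{-1/m}/2$. By the cap estimate, a maximal $2t$-separated subset of $\mathbb S$ contains at least $J$ points $q_1,\dots,q_J$. Fix a smooth function $\chi:\mathbb R^{m+1}\to[0,1]$ supported in the open unit ball with $\chi(0)=1$. For $A\subset\{1,\dots,J\}$ and a constant $b>0$ let

$$\Phi_A(x)=x+bt^2\sum_{j\in A}\chi\Big(\frac{x-q_j}t\Big)q_j,\qquad\mathcal M_A=\Phi_A(\mathbb S).$$

The summands have disjoint supports, so $\|D\Phi_A-I\|$ and $\|D^2\Phi_A\|$ are $O(b)$, uniformly in $A$ and $t$. If a diffeomorphism, its inverse and its derivative have Lipschitz constants $L_1,L_2,L_3$, then the image of a set of reach one has reach at least $1/((L_1+L_3)L_2^2)$ (Federer, 1959, Theorem 4.19). We can thus fix $b\le1/3$, depending only on $m$, so that all $\mathcal M_A$ have the required reach and volume.

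Let $z_j=(1+bt^2)q_j$. If $j\in A$, then $z_j\in\mathcal M_A$. If $j\notin A$, then $\operatorname{dist}(z_j,\mathcal M_A)\ge bt^2$. Indeed, $\Phi_A$ fixes $\mathbb S\cap B(q_j,t)$, and the images of all other points of $\mathbb S$ are at distance at least $t-2bt^2\ge bt^2$ from $z_j$.

Suppose that every $\mathcal M_A$ admits a model with $K_i+K_o\le K$, with $\xi>8\tau$ on $\mathcal M_A$, and with $\xi\le\tau$ at distance at least $bt^2$ from $\mathcal M_A$. This model satisfies

$$\xi(z_j)>8\tau\quad(j\in A),\qquad\xi(z_j)\le\tau\quad(j\notin A).\tag{8}$$

We count the sets $A$ for which (8) is possible. Fix $(K_i,K_o)$. Each term of $\hat p(\cdot|i)$ and of $\lambda\tau\hat p(\cdot|o)$ has the form $e^{f_k}$ for a quadratic polynomial $f_k$. The values $f_k(z_j)$ are linear in a total of at most $P=K(m+2)^2$ coefficients. With $B=\lceil4\log(10K)\rceil$, record the signs in $\{-,0,+\}$ of

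$$f_k(z_j)-f_{k'}(z_j)+s/4\qquad\text{for all }j,k,k'\text{ and }s=0,\dots,B.$$

These are at most $H=JK^2(B+1)$ affine functions of the coefficients. The number of sign patterns is the number of faces of a hyperplane arrangement, which is at most $\sum_{i\le P}2^i\binom Hi\le(2H+1)^P$.

We claim that the pattern determines $A$. Take two models with the same pattern and fix $j$. Some index gives a largest term at $z_j$ in both models, and we divide the terms of each model by its largest one. Corresponding terms then either agree within a factor $e^{1/4}$ or are both at most $1/(10K)$. The rescaled in- and out-sums $(I,O)$ and $(I',O')$ of the two models therefore satisfy

$$I\le e^{1/4}I'+0.1,\qquad O'\le e^{1/4}O+0.1,\qquad I+O\ge1.$$

Suppose $I>8O$ and $I'\le O'$. The first two inequalities give $I\le0.21I+0.23$, while the third gives $I>8/9$. This is impossible, and the claim follows by symmetry.

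Consequently $2^J\le K^2(2H+1)^P$, which gives $J=O\big((m+2)^2K\log(JK)\big)$. This is false for all $K\ge2$ once $C_m$ is large enough. Some $\mathcal M_A$ therefore admits no such model, and $bt^2\ge c_m(K\log K)^{-2/m}$. ∎

## D Appendix - Proof of Theorem 3.3

Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$. Extend $\xi_k$ to $\mathbb R^{d+1}$ by the same formula, with unchanged weights, and let $\mathcal C=\{\zeta\in\mathbb R^{d+1}:\xi_k(\zeta)>t\}$.

**Lemma D.1.** *If $\mathcal C\neq\emptyset$, then $R_k(t)=\sup_{\zeta\in\mathcal C}\operatorname{dist}(\zeta,X)$, and $\operatorname{dist}(\zeta,X)<R_k(t)$ for all $\zeta\in\mathcal C$. Moreover, $\mathcal C$ lies in the open ball $B(c_w,b_w)$ whenever $A_w>0$.*

*Proof.* The variational formula $\log\sum_le^{s_l}=\max_w\sum_lw_l(s_l-\log w_l)$ gives

$$G(\zeta):=2\log\frac t{\xi_k(\zeta)}=\max_wQ_w(\zeta),\qquad Q_w(\zeta)=A_w|\zeta-\mu_k|^2-2\langle\zeta-\mu_k,g_w\rangle-H_w.$$

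If $A_w>0$, then $\mathcal C\subset\{Q_w<0\}=B(c_w,b_w)$. Put $W_\pi(\zeta)=\sum_i\pi_i|\zeta-x_i|^2=|\zeta-\bar x_\pi|^2+V_\pi$. For $\zeta\in\mathcal C$ we obtain

$$\operatorname{dist}(\zeta,X)^2\le W_\pi(\zeta)<\big(|c_w-\bar x_\pi|+b_w\big)^2+V_\pi.\tag{9}$$

Let $R=\sup_{\mathcal C}\operatorname{dist}(\cdot,X)$. It remains to find $(w,\pi)$ for which the right-hand side of (9) is at most $R^2$.

Represent $\zeta=(z,s)$ by $(z,q)$ with $q=|\zeta|^2$. These pairs form the convex set $\mathcal P=\{q\ge|z|^2\}$. In these coordinates all $Q_w$ and $W_\pi$ are affine, and $G$ is smooth and convex. The set $\mathcal F=\mathcal P\cap\{G\le0\}$ is convex, and it is compact because some $A_w$ is positive. Since $\mathcal C\ne\emptyset$, Slater's condition holds and $\mathcal F$ is the closure of the image of $\mathcal C$. The minimax theorem gives

$$R^2=\max_{\mathcal F}\min_\pi W_\pi=\min_\pi\max_{\mathcal F}W_\pi.$$

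Fix an optimal $\pi$ and a maximizer $p^*$ of $W_\pi$ on $\mathcal F$. By Lagrange duality there is $\ell\ge0$ such that $\ell G(p^*)=0$ and $p^*$ maximizes $W_\pi-\ell G$ on $\mathcal P$. Choose $w$ with $Q_w(p^*)=G(p^*)$. Then $Q_w$ is the tangent of $G$ at $p^*$, so the first-order optimality condition yields

$$W_\pi-\ell Q_w\le R^2\quad\text{on }\mathcal P.$$

Letting $q\to\infty$ shows $\ell A_w\ge1$, so $A_w>0$. On the closed ball $\{Q_w\le0\}$ we now have $W_\pi\le R^2$. The maximum of $W_\pi$ on this ball is the right-hand side of (9). ∎

**Proof of (a).** If $\xi(z)>\tau$, then $\xi_k(z)>\omega_k\tau$ for the maximizing index $k$. Lemma D.1 gives $\operatorname{dist}(z,X)<R_k(\omega_k\tau)$. Uniform $\omega$ yields $R^*\le\hat R$.

For $\omega_k=\alpha_k/\sum_j\alpha_j$, the maximizing index is the one in (3). Let $w$ and $\pi$ be the point masses at $l$ and $i$. Then $c_w=\mu_k+(\mu_k-\nu_l)/\Delta$ and

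$$b_w^2\le\frac{|\mu_k-\nu_l|^2}{\Delta^2}+\frac{|\mu_k-\nu_l|^2}{\Delta}+\frac{2\theta_l^2}\Delta\log_+\frac{\sum_j\alpha_j}{\lambda\tau\beta_l}.$$

Since $1/\tau\le(M-1)/\epsilon$, subadditivity of the square root shows that $|c_w-x_i|+b_w$ is at most the right-hand side of (3). ∎

**Proof of (b).** Fix $k$, translate so that $\mu_k=0$, and put $t=\tau/K_i$. For a standard model,

$$\xi_k(0)\ge\Lambda:=\frac{\alpha_k}{\lambda\sum_l\beta_l}\ge\frac{2^d}{\lambda K_i}\ge2^dt>\tau.\tag{10}$$

In particular $\mathcal C\ne\emptyset$. Given $\zeta_0=(z_0,s_0)\in\mathcal C$, we construct $z'\in\mathbb R^d$ with $\xi_k(z')>\tau$ and $\operatorname{dist}(z',X)\ge\kappa\operatorname{dist}(\zeta_0,X)$. By Lemma D.1 this proves $R^*\ge\kappa\hat R$.

*Step 1: raising the level from $t$ to $\tau$.* Let $\gamma=1-(\log_2K_i)/d\in(0,1]$. Define $\zeta=(z,s)$ by $z=\gamma z_0$, $s\ge0$ and $|\zeta|^2=\gamma|\zeta_0|^2$. For all $p\in\mathbb R^d$,

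$$|\zeta-p|^2=\gamma|\zeta_0-p|^2+(1-\gamma)|p|^2.$$

Thus $\operatorname{dist}(\zeta,X)\ge\sqrt\gamma\operatorname{dist}(\zeta_0,X)$. Hölder's inequality and (10) give

$$\xi_k(\zeta)\ge\xi_k(\zeta_0)^\gamma\,\xi_k(0)^{1-\gamma}>2^{d(1-\gamma)}t=\tau.$$

If $s=0$ we are done, so assume $s>0$.

*Step 2: returning to $\mathbb R^d$.* Suppose a unit vector $v\in\mathbb R^d$ satisfies $v\perp z$ and $\langle v,x_i-z\rangle\le\delta|x_i-z|$ for all $i$. Then $|z+sv|=|\zeta|$ and

$$|z+sv-x_i|^2\ge|z-x_i|^2+s^2-2\delta s|z-x_i|\ge(1-\delta)|\zeta-x_i|^2.\tag{11}$$

For the first entry in $\kappa$, apply Fact 2 in the orthogonal complement of $z,\nu_1,\dots,\nu_{K_o}$. This gives such a $v$ with $\delta=\delta_1$. The point $z'=z+sv$ has the same distances as $\zeta$ to $\mu_k$ and to all $\nu_l$. Hence $\xi_k(z')=\xi_k(\zeta)>\tau$, and (11) gives the distance bound.

For the second entry, apply Fact 2 in $z^\perp$. This gives such a $v$ with $\delta=\delta_2$ which also satisfies $\langle v,\nu_l\rangle\le\delta|\nu_l|$ for all $l$. Put

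$$\eta=1-\frac{\delta s}{\sqrt3\,|\zeta|}\in(0,1],\qquad z'=\eta(z+sv),\qquad F_l(x)=\frac{|x|^2}{\sigma_k^2}-\frac{|x-\nu_l|^2}{\theta_l^2}.$$

Using $\theta_l^2/\sigma_k^2-1\ge3$, we find

$$\begin{aligned}\theta_l^2\big(F_l(z')-\eta F_l(\zeta)\big)&\le-3\eta(1-\eta)|\zeta|^2-(1-\eta)|\nu_l|^2+2\eta\delta s|\nu_l|\\&\le-2\sqrt3\,\eta(1-\eta)|\zeta||\nu_l|+2\eta\delta s|\nu_l|=0.\end{aligned}$$

Since $1/\xi_k=(\lambda/\alpha_k)\sum_l\beta_le^{F_l/2}$, Hölder's inequality and (10) give $\xi_k(z')\ge\xi_k(\zeta)^\eta\Lambda^{1-\eta}>\tau$. The point $z'$ is at distance $\delta s/\sqrt3$ from $z+sv$, and $s\le\operatorname{dist}(\zeta,X)$. By (11),

$$\operatorname{dist}(z',X)\ge\big(\sqrt{1-\delta}-\delta/\sqrt3\big)\operatorname{dist}(\zeta,X).$$

This completes the proof of $R^*\ge\kappa\hat R$.

Finally, suppose $\xi>\tau$ on $X$. Every training point then has $\xi_k>\tau/K_i$ for some $k$. For each $k$, take the optimal pair $(w,\pi)$ from the proof of Lemma D.1. The resulting balls $B(c_w,b_w)$ cover $X$, have centers in $\mathbb R^d$, and have radii $b_w\le R_k(\tau/K_i)\le\hat R$. Hence $\hat R\ge h_{K_i}(X)$, and so $R^*\ge\kappa\,h_{K_i}(X)$. ∎
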